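# Training Mixture-of-Experts Models with Fixed Expert Ownership: A Geometric-Mean Law for Worst-Case Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Expert Synchronization (SPES) trains a mixture-of-experts (MoE) model by assigning each node a fixed subset of the experts. A node uploads only those experts, but it downloads all the others in every round. We determine how far this download can be reduced for smooth nonconvex losses. In our setting, $N\ge3$ nodes own equally many experts and obtain exact gradients for their own experts only. Shared parameters are held fixed, and routing is uniform with at least two active experts per layer.

Let $|\Phi|$ and $|\Phi_{\rm act}|$ be the total and active expert parameter counts, and let $\Delta$ bound the initial loss gap. If the loss of every route is $L$-smooth, finding an $\epsilon$-stationary point costs
$$\Theta\Big(N\sqrt{|\Phi|\,|\Phi_{\rm act}|}\cdot L\Delta/\epsilon^2\Big)$$
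expected bits in the worst case, for small $\epsilon$ and sufficiently high-dimensional experts. If only the average loss is smooth, as in the analysis of SPES, the cost is $\Theta(N|\Phi|\,L\Delta/\epsilon^2)$, even for top-2 routing. The lower bounds hold with identical data on all nodes and arbitrary randomized encodings. The number of local steps enters only logarithmically, through the required dimension.

## 1. Introduction

Decentralized pretraining methods such as DiLoCo (Douillard et al., 2023) save bandwidth by synchronizing rarely. SPES (Zhang et al., 2026) also exploits the structure of MoE models: node $i$ trains a subset $\Phi_i$ of the experts $\Phi$ and keeps a frozen copy of the rest. With shared parameters $\psi$, one round transmits
$$N\,(2|\psi|+|\Phi|+|\Phi_i|)$$
numbers. The expert upload $|\Phi_i|$ shrinks as nodes are added, but the download $|\Phi|$ does not. The saving over DiLoCo therefore stays below one half.

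This download looks wasteful. A token uses only $|\Phi_{\rm act}|$ expert parameters, and a node computes only a $1/N$ fraction of the expert gradient. One might hope to download $O(|\Phi_{\rm act}|)$ or $O(|\Phi|/N)$ bits per round, or to replace communication by local computation.

We show that the correct worst-case quantity is the geometric mean $\sqrt{|\Phi||\Phi_{\rm act}|}$. To isolate expert traffic, we hold the shared parameters fixed and assume uniform routing with at least two active experts per layer. Ownership is fixed and balanced, and nodes see exact gradients of their own experts but no loss values. Write $T=L\Delta/\epsilon^2$ for the order of the number of rounds that gradient descent needs. Our contributions are as follows.

**(i) A lower bound for arbitrary protocols.** Suppose that $N\ge3$, that $T$ is large enough, and that the experts are sufficiently high-dimensional. Even when every route has an $L$-smooth loss, the average node must download $\Omega(\sqrt{|\Phi||\Phi_{\rm act}|}\,T)$ bits in the worst case. Adding nodes does not reduce this amount.

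**(ii) A matching protocol.** Under the same smoothness assumption, Nested Route Synchronization (NRS) uses $O(T)$ rounds and $O(\sqrt{|\Phi||\Phi_{\rm act}|}\,T)$ expected bits per node. No logarithmic factor is lost.

**(iii) The limit of the SPES analysis.** If only the average loss is smooth, then under the size conditions of (i) the optimal cost is $\Theta(|\Phi|\,T)$ bits per node. Under that assumption, the expert download of SPES is optimal up to the number of bits per parameter.

## 2. Related Work

**Decentralized MoE Training.** DiPaCo (Douillard et al., 2024), SPES and FoMoE (Sani et al., 2026) use modular models to reduce traffic. FoMoE targets the full replica directly, either restricting routing to resident experts or skipping absent ones, and evaluates the effect empirically. We ask how much communication is necessary to optimize the unmodified objective.

**Communication Lower Bounds.** Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) prove bit lower bounds for convex problems that are logarithmic in the accuracy. The closest results to ours concern the downlink in nonconvex optimization. Gruntkowska et al. (2024) obtain a cost of order dimension times $T$ with heterogeneous data. Tyurin (2025) obtains such a term, up to logarithms, in a tradeoff with stochastic computation for identical data. Both results assume zero-respecting algorithms and random sparsifiers.

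Our bound allows any algorithm and any encoding, and it determines the dependence on routing sparsity. It concerns a different oracle and needs a larger dimension, so it does not subsume those results.

**Variance Reduction and Hard Instances.** NRS builds on recursive and nested variance reduction (Fang et al., 2018; Zhou et al., 2018; Li et al., 2021). It couples several precisions as in multilevel Monte Carlo (Giles, 2008), and it uses variable-length codes as in QSGD (Alistarh et al., 2017).

Random hidden directions and truncated oracles are standard lower-bound tools (Woodworth and Srebro, 2016; Carmon et al., 2020). Peng et al. (2026) prove the square-root oracle lower bound for individually smooth finite sums by hiding information weakly across many components. Our square root has a related origin. However, oracle calls are free in our model, so an oracle bound does not imply a communication bound. Our construction forces a constant fraction of all node–expert pairs to pay repeatedly for a description of the expert.

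## 3. Communication Complexity of Sparse Expert Training

We give the setting (Section 3.1), the results (Section 3.2), the protocol (Section 3.3) and the hard instance (Section 3.4). Throughout, $c$ and $C$ denote positive absolute constants, and $\log$ is the natural logarithm.

### 3.1 Preliminaries

**MoE Objective.** There are $M$ experts in total, arranged in $D\ge1$ layers of equal size. Their parameters are $x=(x_1,\dots,x_M)$ with $x_j\in\mathbb R^p$. A *route* $S$ selects a uniformly random set of $k/D\ge2$ experts in each layer, independently across layers. Thus $|\Phi|=Mp$, $|\Phi_{\rm act}|=kp$, and
$$\Pr(j\in S)=\frac kM,\qquad \pi_{jl}:=\Pr(j,l\in S)\ge\frac{k^2}{2M^2}\quad(j\ne l).\tag{1}$$
The tokens on route $S$ have a differentiable loss $f_S$ that depends only on $(x_j)_{j\in S}$. We normalize the objective as
$$F=\frac Mk\,\mathbb E_S f_S,\qquad\text{so that}\qquad \nabla_jF=\mathbb E[\nabla_jf_S\mid j\in S].$$
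We assume $F(0)-\inf F\le\Delta$. The goal is an output $x^{\rm out}$ with $\mathbb E\|\nabla F(x^{\rm out})\|^2\le\epsilon^2$.

**Protocols.** Fix any partition $\mathcal P_1,\dots,\mathcal P_N$ of the experts into sets of size $M/N$. Node $i$ *owns* the experts in $\mathcal P_i$, and the others are *foreign* to it. It may query any point $x$, and it receives $\nabla_jf_S(x)$ for all $j\in\mathcal P_i$ and all routes $S$.

At each step, a node makes a query, reads one incoming bit, or stops. Its action is any measurable function of a public random string, its earlier oracle replies, and the bits it has read. In particular, timing carries no information. A server sees all queries and replies for free. It schedules the nodes, chooses the bits they read, and produces the output.

A *$Q$-query protocol* makes at most $Q$ queries in total. Its *cost* is the expected total number of bits read, in the worst case over the function class. This model covers local optimizers, error feedback, peer-to-peer messages, and server operations such as expert merging.

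**Assumption 1 (Average smoothness).** $F$ is $L$-smooth.

**Assumption 2 (Route smoothness).** Every $f_S$ is $L$-smooth.

Assumption 1 is the smoothness assumption of Zhang et al. (2026) for identical data. Assumption 2 implies it, by Jensen's inequality and
$$\sum_j\mathbb E\big[\|\nabla_jf_S(x)-\nabla_jf_S(x')\|^2\,\big|\,j\in S\big]=\frac Mk\,\mathbb E\|\nabla f_S(x)-\nabla f_S(x')\|^2\le L^2\|x-x'\|^2.\tag{2}$$

### 3.2 Main Results

Let $T=L\Delta/\epsilon^2$. To treat both classes together, put
$$m=M\ \text{ under Assumption 1},\qquad m=k\ \text{ under Assumption 2}.$$
Then $p\sqrt{mM}$ equals $|\Phi|$ in the first case and $\sqrt{|\Phi||\Phi_{\rm act}|}$ in the second.

**Theorem 1 (Upper bound).** *For $T\ge1$, NRS achieves $\mathbb E\|\nabla F(x^{\rm out})\|^2\le\epsilon^2$ in $\lceil16T\rceil$ rounds. It makes at most $CNT\sqrt{M/m}$ queries and has cost at most $CNp\sqrt{mM}\,T$.*

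**Theorem 2 (Lower bound).** *Suppose that $N\ge3$, $Q\ge1$,*
$$T\ge C\sqrt{M/m},\qquad p\ge C\,mT^2\log(QMT).$$
*Every $Q$-query protocol that achieves $\mathbb E\|\nabla F(x^{\rm out})\|^2\le\epsilon^2$ on the whole class has cost at least $cNp\sqrt{mM}\,T$.*

**Discussion.** In the regime of Theorem 2, a protocol that downloads $O(|\Phi_{\rm act}|)$ bits per node per round needs $\Omega(\sqrt{M/k}\,T)$ rounds under Assumption 2. It needs $\Omega((M/k)T)$ rounds under Assumption 1.

Some interaction between experts is necessary for a lower bound. With one top-1 layer, $F$ is separable and no download is needed. With one top-2 layer and Assumption 2, the cost per node is already $\Theta(p\sqrt M\,T)$.

### 3.3 Nested Route Synchronization

NRS downloads a coarse copy of the whole model about once every $\sqrt{M/m}$ rounds. In between, it corrects the stale gradient by downloading random routes. Finer corrections need more bits per route but far fewer routes.

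**Anchors.** Set
$$T'=\lceil16T\rceil,\qquad \mu^2=\frac{\Delta}{2LT'},\qquad \bar h=\big\lfloor\tfrac12\log_2(M/m)\big\rfloor.$$
For a round $t$ and a scale $0\le h\le\bar h$, let $t_h=2^h\lfloor t/2^h\rfloor$. The *anchor* $z_h^t$ is the iterate $x^{t_h}$ with each coordinate rounded to the nearest multiple of $2^h\mu/\sqrt{Mp}$. Hence $\|z_h^t-x^{t_h}\|\le2^{h-1}\mu$.

**Route Sharing.** Draw a route $S$ from the public randomness. If $j\in S$, let $S^j=S$. Otherwise, form $S^j$ by substituting $j$ for a uniformly random member of $S$ in the layer of $j$. By symmetry, $S^j$ has the law of a route conditioned to contain $j$. Since $S^j\subseteq S\cup\{j\}$, one downloaded route serves all the experts of a node.

**Update Rule.** For $h<\bar h$, let $b_h=2\cdot4^h(\bar h-h)^2$. Whenever $t>0$ and $2^h\mid t$, draw fresh independent routes $S_1,\dots,S_{b_h}$, and let the owner of each expert $j$ compute
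$$(y_h^t)_j=\frac1{b_h}\sum_{a=1}^{b_h}\Big[\nabla_jf_{S_a^j}(z_h^t)-\nabla_jf_{S_a^j}(z_{h+1}^t)\Big].$$
Set $y_h^0=0$, and keep $y_h^t$ unchanged between these refreshes. Starting from $x^0=0$, the owners update
$$g^t=\nabla F(z_{\bar h}^t)+\sum_{h<\bar h}y_h^t,\qquad x^{t+1}=x^t-\frac{g^t}{4L}.$$
The output is a uniformly random iterate among $x^0,\dots,x^{T'-1}$. Under Assumption 1 we have $\bar h=0$, so there are no corrections.

**Sparse Synchronization.** For $t>0$ with $2^h\mid t$, define the increments
$$a_h^t=z_h^t-z_{h+1}^t\quad(h<\bar h),\qquad a_{\bar h}^t=z_{\bar h}^t-z_{\bar h}^{t-2^{\bar h}}.$$
Each is an integer vector times $2^h\mu/\sqrt{Mp}$. An integer $\nu$ is sent in signed unary, using $|\nu|+2\le\nu^2+2$ bits.

Every node receives every $a_{\bar h}^t$ from the owners. For each route drawn at scale $h$, it also receives the increments $a_{h'}^{t_{h'}}$, $h\le h'<\bar h$, restricted to that route. Increments at time zero vanish and are not sent. These messages determine both required anchors on the route, so NRS does not use the free uplink during training.

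### 3.4 The Hard Instance

Each expert must climb $R\ge3$ levels. The direction of each level is split into pieces, one for each expert with a different owner. A piece first becomes visible only when a query places both experts accurately. Once a quarter of the pieces are visible, the owner may find the rest.

**Hidden Directions.** Let $\mathcal N_j$ be the set of *partners* of $j$, namely the experts with a different owner. Its size is $n=M-M/N\ge2M/3$. In the parameter space of expert $j$, fix mutually orthogonal subspaces $E_{jl}$, $l\in\mathcal N_j$, of dimension $q=\lfloor p/n\rfloor$. We call them *cells*, and we assume $q\ge2R$.

In each cell, independently draw a uniformly random orthonormal frame $u_{jl1},\dots,u_{jlR}$. From now on, $t$ and $s$ index levels. Define
$$v_{jt}=\frac1{\sqrt n}\sum_{l\in\mathcal N_j}u_{jlt},\qquad \Pi_{jt}=\sum_{l\in\mathcal N_j}u_{jlt}u_{jlt}^\top,\qquad P_{jt}=I-\sum_{1\le s<t}\Pi_{js},$$
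with $v_{j0}=0$ and $P_{j0}=I$.

**Single-Expert Potential.** Let $\kappa\in(0,10^{-4}]$ be an absolute constant, fixed in Lemma 3, and let $\delta=\kappa^2/R$. Put $\gamma(\rho)=\min\{1,4\max(\rho,0)\}$ and $\Gamma(\rho)=\int_0^\rho\gamma$. Define
$$\rho_{jt}(y)=2\langle v_{jt},y\rangle-\|\Pi_{jt}y\|-2\delta\|y\|,\qquad B_j(y)=\tfrac12\|y\|^2-\sum_{t=1}^R\Gamma(\rho_{jt}(y)).$$

**Gates.** For $0\le t\le R$, we say that $x$ *opens* $(j,t)$ if $\|P_{jt}x_j-v_{jt}\|<1/2$. A point opens at most one level of each expert. Indeed, for $t<s$, opening $(j,t)$ forces $\langle v_{js},x_j\rangle<1/2$, whereas opening $(j,s)$ forces $\langle v_{js},x_j\rangle>1/2$.

Fix a $C^\infty$ function $\beta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Set
$$G_{jt}(y)=\beta(\|P_{jt}y-v_{jt}\|).$$
The gradient and Hessian of $G_{jt}$ have norm at most $C$. If $x$ does not open $(j,t)$, then $G_{jt}$ vanishes near $x_j$.

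**Losses.** With $\sigma(z)=\sin(\sqrt m\,z)/\sqrt m$, define the interaction
$$K_{jl}(x)=\sum_{t=0}^{R-1}\sum_{s=t}^{R}G_{jt}(x_j)\,G_{ls}(x_l)\,\sigma(\langle u_{jl,t+1},x_j\rangle).$$
It pushes $j$ toward its next level when $l$ is at least as far along. The route losses are
$$f_S(x)=\sum_{j\in S}B_j(x_j)-\frac\kappa{\sqrt n}\sum_{j\in S}\ \sum_{l\in S\cap\mathcal N_j}\frac{k}{M\pi_{jl}}K_{jl}(x).$$
Averaging over routes gives
$$F(x)=\sum_jB_j(x_j)-\kappa W(x),\qquad W=\frac1{\sqrt n}\sum_j\sum_{l\in\mathcal N_j}K_{jl}.$$

**Efficiency Analysis.** The instance has smoothness $O(\sqrt{M/m})$ and gap at most $MR$. Its gradient has norm $\Omega(\sqrt M)$ unless level $R$ is open, so rescaling allows $R\asymp T\sqrt{m/M}$. We show that reaching level $R$ requires $\Omega(NMR)$ openings of foreign experts at levels new to the querying node. These cost $\Omega(p)$ bits each on average, which gives Theorem 2.

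## 4. Conclusion

We determined the worst-case expert traffic of MoE training with fixed ownership and uniform routing, for $N\ge3$, small $\epsilon$ and high-dimensional experts. With route smoothness, the cost per node and per gradient-descent round is of the order of the geometric mean of the active and total expert sizes. With average smoothness alone, it is of the order of the total size.

**Limitations and Future Work.** The hard losses are general smooth functions with the dependency pattern of an MoE model, and we do not realize them as transformers. They grow quadratically, so they do not satisfy the global gradient bound that the SPES analysis uses to control local drift. The constants and the dimension requirement are far from practical values. The lower bound does not cover $N=2$, changing ownership, or access to loss values. NRS uses exact route-conditional gradients and still stores a full coarse replica. Learned routing, convex losses, and joint bounds on tokens and bits are not addressed here.

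# Appendix

The appendix contains the proofs:

- **A. Theoretical Analysis of NRS:** proof of Theorem 1.
- **B. Properties of the Hard Instance:** smoothness, gap and stationary points.
- **C. Communication Lower Bound:** proof of Theorem 2.

## A. Theoretical Analysis of NRS

In this section, $t$ indexes rounds. Put
$$V=\sum_{t<T'}\mathbb E\|x^{t+1}-x^t\|^2,\qquad U=2V+5T'\mu^2.$$

**1) Size of the increments.** Each $a_h^t$ is a rounding of $x^t$ minus a rounding of either $x^t$ or $x^{t-2^h}$. The rounding errors total at most $\frac32\,2^h\mu$. By Cauchy–Schwarz,
$$\|a_h^t\|^2\le2\cdot2^h\sum_{s=t-2^h}^{t-1}\|x^{s+1}-x^s\|^2+5\cdot4^h\mu^2.$$
There are at most $T'/2^h$ positive multiples of $2^h$ below $T'$. Summing over them gives
$$\sum_t\mathbb E\|a_h^t\|^2\le2^hU.\tag{3}$$

**2) Bounding the gradient error.** Let $e_h^t=y_h^t-[\nabla F(z_h^t)-\nabla F(z_{h+1}^t)]$. This vector is constant between refreshes of scale $h$, and it is zero before the first one. At a refresh, conditionally on all earlier draws, it has mean zero. By (2), its conditional second moment is at most $L^2\|a_h^t\|^2/b_h$.

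Errors at different scales come from different draws, so they are uncorrelated. Each is used for at most $2^h$ rounds. Hence (3) gives
$$\sum_{t<T'}\mathbb E\Big\|\sum_{h<\bar h}e_h^t\Big\|^2\le L^2U\sum_{h<\bar h}\frac{4^h}{b_h}\le L^2U.$$
Since $g^t=\nabla F(z_0^t)+\sum_he_h^t$ and $\|z_0^t-x^t\|\le\mu/2$, we obtain
$$\sum_{t<T'}\mathbb E\|g^t-\nabla F(x^t)\|^2\le L^2(4V+11T'\mu^2).\tag{4}$$

**3) Telescoping.** Smoothness and the polarization identity give
$$F(x^{t+1})\le F(x^t)-\frac{\|\nabla F(x^t)\|^2}{8L}-\frac{3L}2\|x^{t+1}-x^t\|^2+\frac{\|g^t-\nabla F(x^t)\|^2}{8L}.$$
Summing and using (4),
$$\frac1{8L}\sum_{t<T'}\mathbb E\|\nabla F(x^t)\|^2+LV\le\Delta+\frac{11}8LT'\mu^2\le2\Delta.$$
Thus $\mathbb E\|\nabla F(x^{\rm out})\|^2\le16L\Delta/T'\le\epsilon^2$. We also get $V\le4T'\mu^2$, so $U\le13T'\mu^2$.

**4) Counting bits and queries.** The code for the whole vector $a_h^t$ has length at most $2Mp+Mp\|a_h^t\|^2/(4^h\mu^2)$. By (3), the increments at scale $h$ have expected total length at most $15MpT'/2^h$. The top scale therefore costs each node at most $30p\sqrt{mM}\,T'$ bits.

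For $h\le h'<\bar h$, an increment at scale $h'$ is current during at most $2^{h'-h}$ refreshes of scale $h$. Each fresh route contains a given expert with probability $k/M$, independently of that increment. The expected cost of the corrections at one node is therefore at most
$$\sum_{h<\bar h}\sum_{h'=h}^{\bar h-1}b_h\frac kM2^{h'-h}\frac{15MpT'}{2^{h'}}=30kpT'\sum_{h<\bar h}2^h(\bar h-h)^3\le780\,kpT'2^{\bar h},$$
using $\sum_{a\ge1}a^32^{-a}=26$. Corrections occur only when $m=k$, and then $k2^{\bar h}\le\sqrt{mM}$.

Finally, each node makes at most $T'+\sum_{h<\bar h}2b_hT'/2^h\le25T'2^{\bar h}$ queries. This proves Theorem 1. ∎

## B. Properties of the Hard Instance

Write $\hat y=y/\|y\|$, with $\hat0=0$. For a point $x$, let $t_j$ be the level of expert $j$ that it opens, if any. Put $z_{jl}=\langle u_{jl,t_j+1},x_j\rangle$ if $t_j$ exists and is less than $R$, and $z_{jl}=0$ otherwise. In the first case $\Pi_{j,t_j+1}x_j=\Pi_{j,t_j+1}(P_{jt_j}x_j-v_{jt_j})$, so in both cases
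$$\sum_lz_{jl}^2\le\tfrac14.\tag{5}$$

### B.1 Smoothness and Gap

**Lemma 1.** *We have $F(0)-\inf F\le MR$. The instance satisfies the assumption corresponding to $m$ with constant $L_0=C_0\sqrt{M/m}$, where $C_0\ge1$ is absolute.*

**1) Gap.** Clearly $F(0)=0$. Since $\Gamma(\rho_{jt}(y))\le\|\Pi_{jt}y\|$, we have
$$B_j(y)\ge\sum_t\big(\tfrac12\|\Pi_{jt}y\|^2-\|\Pi_{jt}y\|\big)\ge-R/2.$$
Moreover, $|\sigma(z)|\le|z|$ and (5) give $|W|\le M/2$. Hence $F\ge-MR$.

**2) Single-expert terms.** Let $\gamma_t(y)=\gamma(\rho_{jt}(y))$. Where $\rho_{jt}>0$, both norms in its definition are nonzero, so it is differentiable. Where $\rho_{jt}\le0$, the function $\Gamma\circ\rho_{jt}$ has gradient zero, because $\rho_{jt}$ is Lipschitz and $0\le\Gamma(\rho)\le2\max(\rho,0)^2$. Thus
$$\nabla B_j(y)=y-\sum_t\gamma_t(y)\big(2v_{jt}-\widehat{\Pi_{jt}y}\big)+2\delta\Big(\sum_t\gamma_t(y)\Big)\hat y.\tag{6}$$
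For $\zeta=y-y'$, we have
$$0\le\gamma_t(y)\le4\|\Pi_{jt}y\|,\qquad|\gamma_t(y)-\gamma_t(y')|\le12\|\Pi_{jt}\zeta\|+8\delta\|\zeta\|.\tag{7}$$
We also use the inequality $\|w\|\,\|\hat w-\widehat{w'}\|\le2\|w-w'\|$.

Term $t$ of the first sum in (6) changes by at most $44\|\Pi_{jt}\zeta\|+24\delta\|\zeta\|$, and these changes are mutually orthogonal. The last term of (6) changes by at most $2\delta(20\sqrt R+8\delta R)\|\zeta\|$. Since $\delta R\le1$, each $B_j$ is $C$-smooth.

**3) Interactions.** Consider $\sum c_{jl}K_{jl}$, where $|c_{jl}|\le1$ and the sum runs over ordered partner pairs within a set of at most $m$ experts. We claim that it is $C\sqrt m$-smooth.

Near a given point, each $K_{jl}$ is either zero or equal to $G_{jt_j}G_{lt_l}\,\sigma(\langle u_{jl,t_j+1},x_j\rangle)$. We have $|\sigma|\le m^{-1/2}$, $|\sigma'|\le1$ and $|\sigma''|\le\sqrt m$. By the product rule and AM–GM, the second derivative of a nonzero term in a direction $\zeta$ has absolute value at most
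$$C\Big(\frac{\|\zeta_j\|^2+\|\zeta_l\|^2}{\sqrt m}+\sqrt m\,\langle u_{jl,t_j+1},\zeta_j\rangle^2\Big).$$
Each expert occurs in at most $2m$ pairs, and the vectors $u_{jl,t_j+1}$ are orthonormal as $l$ varies. The sum is therefore at most $C\sqrt m\|\zeta\|^2$, which proves the claim.

Under Assumption 1, the claim shows that $W$, and hence $F$, is $C$-smooth. Under Assumption 2, (1) bounds the interaction coefficients in $f_S$ by $2M/(k\sqrt n)$. Hence $f_S$ is $C\sqrt{M/k}$-smooth. ∎

### B.2 Stationary Points

When $\delta=0$, the gradient (6) acts separately on each level. The next lemma describes that action.

**Lemma 2.** *Let $v$ be a unit vector and $g(y)=y-\gamma(2\langle v,y\rangle-\|y\|)(2v-\hat y)$. Then:*

*(a) $\operatorname{dist}(y,\{0,v\})\le5\|g(y)\|$ for every $y$.*

*(b) If $\|y\|<1/4$, then $\|g(y)-\kappa v\|\ge\frac23\kappa$.*

*Proof.* Both statements are clear for $y=0$. Otherwise, put $r=\|y\|$, $\omega=\langle\hat y,v\rangle$ and $a=\gamma(r(2\omega-1))$. Then $g=(r+a)\hat y-2av$, and
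$$\|g\|^2=(r-a)^2+4a(r+a)(1-\omega)\ge(r-a)^2+2ar(1-\omega)=\|y-av\|^2.$$
This gives (a) when $a=1$. Suppose $a<1$. The map $y\mapsto2\langle v,y\rangle-\|y\|$ is $3$-Lipschitz and equals $a$ at $av$, so $a\ge4(a-3\|g\|)$. Hence $a\le4\|g\|$ and $\|y\|\le5\|g\|$.

For (b), suppose that $g$ lies in the convex cone $\{w:\langle w,v\rangle>\frac23\|w\|\}$. Then so does $g+2av=(r+a)\hat y$, and therefore $\omega>2/3$. It follows that $a=4r(2\omega-1)>r$ and $\langle g,v\rangle\le r-a<0$, a contradiction. Thus $\langle g,v\rangle\le\frac23\|g\|$, and
$$\|g-\kappa v\|^2\ge\|g\|^2-\tfrac43\kappa\|g\|+\kappa^2\ge\tfrac59\kappa^2.\qquad∎$$

**Lemma 3.** *For a sufficiently small absolute constant $\kappa$, every $x$ that opens no pair $(j,R)$ satisfies $\|\nabla F(x)\|\ge\kappa\sqrt M/30$.*

We may assume $\|\nabla F(x)\|\le\kappa\sqrt M$. The constants $C$ in this proof do not depend on $\kappa$.

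**1) The interaction is a small perturbation.** Write $\nabla_jW=w_j+e_j$, where
$$w_j=\frac1{\sqrt n}\sum_{l\in\mathcal N_j:\ t_l\ge t_j}G_{jt_j}(x_j)\,G_{lt_l}(x_l)\cos(\sqrt m\,z_{jl})\,u_{jl,t_j+1}$$
comes from differentiating $\sigma$, and $e_j$ comes from differentiating the gate of $j$. Terms with an undefined $t_j$ or $t_l$ are zero. We have $\|w_j\|\le1$ and
$$\|e_j\|\le\|\nabla G_{jt_j}(x_j)\|\,\frac1{\sqrt n}\sum_{l\in\mathcal N_j}(|z_{jl}|+|z_{lj}|).$$
Cauchy–Schwarz and (5) give $\|\nabla W\|\le C\sqrt M$.

**2) Most experts are near a vertex.** Let $d_j$ be the distance from $x_j$ to the set of *vertices* $\{\sum_t\chi_tv_{jt}:\chi\in\{0,1\}^R\}$. Let $g_j$ be the gradient (6) at $x_j$ with $\delta$ replaced by zero. It is given by the map of Lemma 2 on the range of each $\Pi_{jt}$, and by the identity on the remaining directions. Lemma 2(a) gives $d_j\le5\|g_j\|$.

Replacing $\delta$ by zero changes each $\gamma_t$ by at most $8\delta\|x_j\|$. Using (6), (7) and $\|x_j\|\le\sqrt R+d_j$,
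$$\|\nabla B_j(x_j)-g_j\|\le32\delta\sqrt R\,\|x_j\|\le32\kappa^2(1+d_j).\tag{8}$$
Therefore the vector $d=(d_j)_j$ satisfies
$$\|d\|\le5\big(\|\nabla F\|+\kappa\|\nabla W\|+32\kappa^2(\sqrt M+\|d\|)\big),$$
and so $\|d\|\le C\kappa\sqrt M$. Call $j$ *good* if $d_j\le\sqrt\kappa$. At most $C^2\kappa M$ experts are not good. We fix $\kappa\le10^{-4}$ so that this is at most $M/100$.

For a good $j$, let $t$ be the highest level present in its nearest vertex, with $t=0$ for the zero vertex. Then $\|P_{jt}x_j-v_{jt}\|\le d_j<1/8$. Consequently $t_j=t<R$, the gate $G_{jt_j}$ equals $1$ near $x_j$, and $e_j=0$. We also have $\|\Pi_{j,t_j+1}x_j\|\le\sqrt\kappa$.

**3) The slowest good experts are pushed forward.** Let $J$ consist of the $\lceil M/100\rceil$ good experts with the smallest $t_j$. For $j\in J$, all but at most $M/50\le0.03n$ partners $l$ are good and have $t_l\ge t_j$. Since $|1-\cos z|\le|z|$ and $m\le\frac32n$,
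$$\|w_j-v_{j,t_j+1}\|\le\sqrt{0.03}+\sqrt{m\kappa/n}\le\tfrac15.$$
Lemma 2(b) and (8) now give
$$\|\Pi_{j,t_j+1}\nabla_jF(x)\|\ge\tfrac23\kappa-\tfrac15\kappa-64\kappa^2\ge\kappa/3.$$
Summing the squares over $J$ proves the lemma. ∎

## C. Communication Lower Bound

Fix a $Q$-query protocol and condition on its public randomness. Probabilities in Lemmas 4 and 5 are over the hidden frames. Assume that
$$p\ge C_1MR^2\log(QMR)\tag{9}$$
for a sufficiently large absolute constant $C_1$. In particular, $q\ge2R$ and $nq\ge p/2$.

A uniform unit vector $u$ in a space of dimension $q'$ satisfies $\mathbb Ee^{\langle u,w\rangle}\le e^{\|w\|^2/(2q')}$. Given its predecessors in its cell, $u_{jlt}$ is uniform on the unit sphere of $P_{jt}E_{jl}$, a space of dimension at least $q/2$. Hence, conditionally on those predecessors,
$$\mathbb Ee^{\langle u_{jlt},w\rangle}\le e^{\|w\|^2/q}\qquad(w\in P_{jt}E_{jl}).\tag{10}$$

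For a node $i$ and a foreign expert $j$, let $\tau_{ij}$ be the highest level of $j$ opened so far by a query of node $i$, with initial value $0$. Each increase of $\tau_{ij}$ is a *record* of node $i$, and its *level* is the new value.

### C.1 Progress Requires Many Records

**Lemma 4.** *With probability at least $7/8$, the following holds: if the output opens some $(j,R)$, then the nodes make at least $NMR/288$ records in total.*

**1) A truncated oracle.** For each expert, maintain a level $\lambda_j$, initially $0$, and a set $A_j\subseteq\mathcal N_j$, initially empty. The vector $u_{jlt}$ is *revealed* if $t\le\lambda_j$, or if $t=\lambda_j+1$ and $l\in A_j$. Process a query $x$ of node $i$ as follows.

- (a) Consider each ordered partner pair $(j,l)$ with $\lambda_j<R$ and with $j$ or $l$ in $\mathcal P_i$. Add $l$ to $A_j$ if $x$ opens $(j,\lambda_j)$ and also opens $(l,s)$ for some $\lambda_j\le s\le\lambda_l$.
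- (b) Answer as if all functions $\Gamma\circ\rho_{jt}$ and $G_{jt}$ with $t>\lambda_j$ were zero.
- (c) For each $j$ with $|A_j|\ge n/4$, increase $\lambda_j$ by one and empty $A_j$.

The decisions in (a) use only revealed vectors. So does the answer in (b). Indeed, a remaining term that contains an unrevealed $u_{jl,\lambda_j+1}$ either vanishes near $x$ or involves no expert of node $i$.

**2) The truncated oracle is usually exact.** Run the protocol against this oracle. Call a query or output $x$ *generic* if every vector $u_{jlt}$ that is unrevealed when $x$ is chosen satisfies
$$|\langle u_{jlt},x_j\rangle|\le\delta\,\|\operatorname{proj}_{E_{jl}}P_{jt}x_j\|.$$
Each frame is revealed in order, by decisions that depend only on revealed vectors. Given the history, its unrevealed part is therefore a uniform frame in the orthogonal complement of its revealed part within the cell.

Condition further on the predecessors of $u_{jlt}$. By (10), the displayed inequality fails with probability at most $2e^{-q\delta^2/4}$. By (9) and a union bound, all queries and the output are generic except with probability
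$$2(Q+1)M^2R\,e^{-q\delta^2/4}\le\tfrac18.$$

Let $x$ be generic and $t>\lambda_j$. Fewer than $n/4$ of the vectors $u_{jlt}$ are revealed when $x$ is chosen. Applying Cauchy–Schwarz separately to the revealed and unrevealed ones gives
$$\langle v_{jt},x_j\rangle\le\tfrac12\|\Pi_{jt}x_j\|+\delta\|P_{jt}x_j\|.$$
Thus $\rho_{jt}(x_j)\le0$. Moreover, $w=P_{jt}x_j$ satisfies $\langle v_{jt},w\rangle\le\frac34\|w\|$, so $\|w-v_{jt}\|^2\ge7/16$. Hence $x$ does not open $(j,t)$.

All terms omitted in (b) therefore have zero gradient at $x$. When all points are generic, the true and truncated runs coincide by induction, and no point opens a level above the current $\lambda_j$. We work on this event from now on.

**3) Counting records.** If the output opens level $R$, some $\lambda_j$ has reached $R$. Fix an even $t$ with $2\le t\le R-1$, and consider the first query after which some expert has level $t+1$. Before this query, all levels are at most $t$. By rules (a) and (c), at least $n/4$ experts $j$ had already reached level $t$.

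Each such $j$ passed from $t-1$ to $t$ by collecting at least $n/4$ partners $l$. Each pair $(j,l)$ was collected by a query that opened $(j,t-1)$ and opened $(l,t-1)$ or $(l,t)$. The querying node $i$ owns exactly one of the two experts. Call the other one $j'$.

No level above $t$ had been opened by then, so $\tau_{ij'}\in\{t-1,t\}$ after that query. Since $t-1\ge1$, the pair $(i,j')$ has a record at one of these two levels.

A given $(i,j')$ arises from at most $2M/N$ ordered pairs $(j,l)$. The number of records at levels $t-1$ and $t$ is therefore at least
$$\frac{n^2}{16}\cdot\frac N{2M}\ge\frac{NM}{72}.$$
There are $\lfloor(R-1)/2\rfloor\ge R/4$ choices of $t$, and they count disjoint sets of records. ∎

### C.2 Records Require Bits

**Lemma 5.** *Let $N\ge3$. With probability at least $7/8$, every node that makes $r\ge1$ records reads more than $pr/100$ bits.*

**1) Fixing the incoming bits and the record pattern.** Fix a node $i$, an integer $r\ge1$, and a bit string of length $\lfloor pr/100\rfloor$. Run node $i$ alone, supplying its incoming bits from this string. Stop when it asks for a bit beyond the string or has made $Q$ queries.

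A *pattern* is a list of $r$ triples (query number, foreign expert, level). The list is ordered by query and then by expert, and the levels listed for each expert are positive and strictly increasing. There are at most $(QMR)^r$ patterns.

For a fixed pattern, define a simulated run. At each query, update the values $\tau_{ij}$ as the pattern prescribes. Then answer as if $G_{jt}=0$ for every foreign $j$ and every $t>\tau_{ij}$. If the first $r$ records of the true solo run follow this pattern, then the two runs make the same queries up to and including the last listed one. In that case, all listed openings occur in the simulation.

**2) Probability of a fixed pattern.** Expose at the start the whole frame of every cell $E_{jl}$ with $j\in\mathcal P_i$ or $l\in\mathcal P_i$. For each foreign $j$, expose its other vectors up to level $\tau_{ij}$. This exposure schedule is deterministic.

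The simulated answers depend only on exposed vectors. To see this, note that the gradients of node $i$ involve only its own functions $B_j$ and the interactions with one endpoint in $\mathcal P_i$. The argument of $\sigma$ in such an interaction uses a fully exposed cell. A remaining foreign gate $G_{jt}$ uses only levels up to $t\le\tau_{ij}$.

Consider the next listed opening $(j,t)$. Its query $x$ is determined by the exposed vectors. Expose all levels of $j$ below $t$. The vectors $u_{jlt}$ with $l\in\mathcal N_j\setminus\mathcal P_i$ are then conditionally independent and satisfy (10). Since $N\ge3$, there are $n-M/N\ge n/2$ of them.

Let $w$ and $v$ be the projections of $P_{jt}x_j$ and $v_{jt}$ onto the sum of these cells. The vector $w$ is fixed by the conditioning, and $\|v\|^2\ge1/2$. Opening $(j,t)$ requires $\|w-v\|<1/2$, and hence
$$2\langle w,v\rangle>\|w\|^2+\tfrac14\ge\|w\|.$$
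This is impossible if $w=0$. Otherwise, by (10), $\langle w,v\rangle$ is sub-Gaussian with variance proxy $2\|w\|^2/(nq)\le4\|w\|^2/p$. The opening therefore has conditional probability at most $e^{-p/32}$.

Now expose level $t$, which decides whether the opening occurred, and move to the next triple. All $r$ listed openings occur with probability at most $e^{-pr/32}$.

**3) Union bound.** Suppose that node $i$ makes $r$ records in the actual protocol and reads at most $pr/100$ bits. Then its execution is a prefix of one of the solo runs, obtained by padding the bits it read. By (9), $\log(QMR)\le p/64$. This event therefore has probability at most
$$2^{pr/100}(QMR)^re^{-pr/32}\le e^{-pr/128}.$$
Summing over $r\ge1$ and over the nodes gives at most $2Ne^{-p/128}\le1/8$. ∎

### C.3 Proof of Theorem 2

**1) Rescaling.** With $L_0$ from Lemma 1, set
$$\alpha=\frac{60L_0\epsilon}{\kappa L\sqrt M},\qquad R=\Big\lfloor\frac{\kappa^2T}{3600L_0}\Big\rfloor,\qquad\tilde f_S(x)=\frac{L\alpha^2}{L_0}f_S(x/\alpha).$$
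The hypothesis on $T$ gives $R\ge3$ and
$$cT\sqrt{m/M}\le R\le T\sqrt{m/M}.$$
The hypothesis on $p$ then implies (9).

By Lemma 1, the rescaled instance satisfies the required assumption with constant $L$, and its gap is at most $L\alpha^2MR/L_0\le\Delta$. By Lemma 3, its gradient at $x$ has norm at least $2\epsilon$ unless $x/\alpha$ opens some $(j,R)$. Rescaling queries and replies does not change the bits read, so Lemmas 4 and 5 apply.

**2) Combining the bounds.** The accuracy guarantee holds for every choice of frames. By Markov's inequality, $x^{\rm out}/\alpha$ opens some $(j,R)$ with probability at least $3/4$. With probability at least $1/2$, the conclusions of Lemmas 4 and 5 hold as well, and the nodes read at least
$$\frac p{100}\cdot\frac{NMR}{288}$$
bits. Averaging over the frames, some fixed instance has expected cost at least
$$\frac{NMpR}{57600}\ge c\,Np\sqrt{mM}\,T.\qquad∎$$
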